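# The price of a fixed learning rate: A sharp exponent for noisy networks of leaky integrators

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Dynamic Belief Model (DBM), binary outcomes depend on a hidden rate that is redrawn with probability $h$ on each trial. Ryali, Reddy and Yu showed that one leaky integrator approximates Bayesian prediction in this model when changes are frequent, and argued that such information-poor data make it unnecessary to modulate the learning rate. We determine what fixed learning rates can achieve when changes are rare ($h\to0$), for Beta priors with both parameters at least 1. All rates below hold up to logarithmic factors. The Bayesian learner has squared error $h$. The best stable linear recurrent network with $k$ units and an *arbitrary nonlinear readout* has error $h^{k/(k+1)}$, and the same law governs its loss of choice accuracy. The lower bound needs Gaussian noise in the input, but noise as small as any fixed power of $h$ is enough. Uncoupled leaky integrators attain the optimum, and for fixed $k$ they can do so only with time constants $h^{-j/(k+1)+o(1)}$, $j=1,\dots,k$. Coming within a polylogarithmic factor of Bayes takes $\Theta(\log(1/h)/\log\log(1/h))$ linear units. In contrast, two delta rules with modulated, partly random learning rates already attain squared error $h$.

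## Introduction

There are two standard accounts of how the brain tracks a changing probability. In the first, it detects changes and adjusts its learning rate [3, 4, 5]. In the second, it keeps traces of the past that decay at fixed rates and reads its prediction from them. The second account draws support from the wide range of memory time constants found in cortex [6].

Ryali, Reddy and Yu [1] made a strong case for fixed rates. For the Dynamic Belief Model (DBM) [2] with change probability $h=1-\alpha$, they proved that a single leaky integrator with a bias, called EXP, matches the Bayesian update up to $O(\alpha^2)$. For $\alpha$ near 1 the expansion fails, but a fitted EXP still performed well in their simulations. They concluded that when observations carry little information, modulating the learning rate is both hard and unnecessary. Behind this conclusion lies a general question: how close to Bayes can a learner of a given size come if none of its learning rates ever changes?

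Earlier work gives partial answers. Wilson, Nassar and Gold [8] found that mixtures of a few delta rules approximate Bayesian change-point inference well, although their mixture weights form an additional, nonlinear memory. Foucault and Meyniel [9] trained small recurrent networks on changing binary sequences and found that removing gating hurts performance. Shankar and Howard [7] argued for geometrically spaced time constants on grounds of scale invariance. In statistics and online learning, logarithmically many averages are known to suffice for adapting to an unknown time scale [13, 14]. A sufficiently large linear system with a nonlinear readout approximates any filter with fading memory [10], while the limits of linear networks have been quantified for recalling inputs [11] and for approximating linear functionals [12]. To our knowledge, no earlier result identifies the best prediction error of a network of given size when both its connectivity and its readout are unrestricted.

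Here we find this error for rare changes, up to logarithmic factors. The main contribution is the lower bound, which holds for every stable connectivity matrix, including oscillatory and non-normal ones. We also show that a rule with four state variables beats every linear network of fixed size, once it may modulate its learning rates.

Section 1 defines the learners. Section 2 proves the law for linear networks and shows that it dictates the time constants. Section 3 analyzes the modulated rule, and section 4 discusses consequences and limitations.

## 1 Learning Models

We write $L=\log(1/h)$. The positive constants $c,C$ may change from line to line and depend only on the prior. We always assume $h\le h_0$, where $h_0>0$ also depends only on the prior.

### 1.1 Dynamic Belief Model (DBM)

**Generative model.** The hidden rate $\gamma_t$ is stationary. On each trial it is redrawn from the prior with probability $h$, and otherwise keeps its value. Given the rates, the outcomes $x_t\sim\text{Bernoulli}(\gamma_t)$ are independent. The prior is a Beta distribution with both parameters at least 1. We use only that its density is bounded, and bounded away from zero on $[1/8,7/8]$.

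**Prediction.** After trial $t$ a learner reports $P_{t+1}\in[0,1]$. We consider two losses.

- The *squared error* is $E(P_{t+1}-\gamma_{t+1})^2$.
- The *choice loss* is the accuracy lost by guessing 1 when $P_{t+1}>1/2$ and 0 otherwise, relative to an observer who knows $\gamma_{t+1}$. A guess on the wrong side of $1/2$ costs $|2\gamma_{t+1}-1|$.

The Bayesian prediction $P_{\mathrm{DBM},t+1}=E[\gamma_{t+1}\mid x_t,x_{t-1},\dots]$ minimizes both. For every learner both losses are at least $ch$, because the rate may be redrawn on the trial being predicted.

### 1.2 Linear Networks

The learner receives $y_t=x_t+\sigma\xi_t$, where the $\xi_t$ are independent standard Gaussians and $0<\sigma\le1$. A *linear network with $k$ units* is
$$u_t=Wu_{t-1}+w\,y_t+w_0\in\mathbb R^k,\qquad P_{t+1}=F(u_t).\tag{1}$$
Here $W$ is any real matrix with spectral radius below 1, and $F$ is any measurable function into $[0,1]$. The network is evaluated in its stationary state, and all its ingredients may be tuned to $h$, $\sigma$ and the prior. Apart from the noise, EXP and the delta rule are cases of (1) with $k=1$.

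Some limit on precision is needed. If $\sigma=0$, the single unit $u_t=u_{t-1}/3+x_t$ stores the whole past in its ternary digits, and $F$ can compute $P_{\mathrm{DBM}}$. Our bounds depend on $\sigma$ only through $\log(1/\sigma)$, so a value such as $\sigma=h^{100}$ is allowed.

### 1.3 Two Modulated Delta Rules (MOD)

MOD keeps a slow estimate $\mu$ and a fast estimate $\nu$, with learning rates $1/n$ and $1/\ell$. Put $\beta=15\sqrt L$ and start from $n=\ell=0$. Each trial has three steps.

1. Increase $n$ and $\ell$ by one. Set $\mu\leftarrow\mu+(y_t-\mu)/n$ and $\nu\leftarrow\nu+(y_t-\nu)/\ell$. Predict $\mu$, clipped to $[0,1]$.
2. If $|\nu-\mu|>\beta/\sqrt\ell$ (an *alarm*), or if $n\ge1/h$, set $n=\ell=0$ and skip step 3.
3. If $2\ell>n$, set $\ell=0$. Otherwise set $\ell=0$ with probability $1-(\ell/(\ell+1))^{3/2}$.

Comparing a running mean with a faster average is a familiar device [15], and so is scheduling tests of many lengths at random [16]. What matters here is the exponent $3/2$, which lets one fast estimate serve all time scales.

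## 2 What Fixed Learning Rates Can Achieve

### 2.1 The Exponent for $k$ Units

A slow integrator registers a recent change essentially through the product of its size and its age. It therefore confuses a larger, newer change with a smaller, older one. A faster integrator resolves the ambiguity, but only to its own, coarser precision. Since $k$ time constants must cover all ages from 1 to $1/h$, they leave a gap of ratio at least $h^{-1/(k+1)}$. The next theorem says that no connectivity or readout can make up for this gap. Put
$$T=h^{-1/(k+1)},\qquad M=k+\log\frac1{h\sigma},$$
so that $hT=h^{k/(k+1)}$.

**Theorem 1.** *Let $h\le h_0$, $0<\sigma\le1$ and $k\ge1$. The following hold for both the squared error and the choice loss.*

*(a) Every linear network with $k$ units has loss at least $M^{-37}\,h^{k/(k+1)}$.*

*(b) If $k\le L$, then $k$ uncoupled leaky integrators with time constants $T,T^2,\dots,T^k$ and a suitable readout have loss at most $CkL^2\,h^{k/(k+1)}$.*

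*Proof of (b).* Put $\tau_j=T^j$, and let unit $j$ follow $u^{(j)}\leftarrow u^{(j)}+(y_t-u^{(j)})/\tau_j$. The readout intersects confidence intervals, as in [13]. Let $I_0=[0,1]$, and let $I_j$ have center $u^{(j)}$ and radius $10\sqrt{L/\tau_j}$. Predict the midpoint of the last nonempty set among $I_0,\ I_0\cap I_1,\ I_0\cap I_1\cap I_2,\dots$

Given the rates, $u^{(j)}$ is sub-Gaussian with variance proxy at most $5/(4\tau_j)$. So outside an event of probability $2kh^{10}$, every $u^{(j)}$ is within $5\sqrt{L/\tau_j}$ of its conditional mean. If the current rate has been in force for at least $L\tau_j$ trials, that mean is within $e^{-L}=h$ of $\gamma_t$.

Let $J$ be the largest such $j$, or $0$ if there is none. Outside the exceptional event, $\gamma_t\in I_0\cap\dots\cap I_J$, and hence $|P_{t+1}-\gamma_t|\le20\sqrt{L/\tau_J}$. The rate $\gamma_t$ is independent of $J$ and has bounded density, so this bound contributes at most $CL/\tau_J$ to either loss. For $j<k$ we have $P(J=j)\le hL\tau_{j+1}$. Allowing also for a redraw on the next trial, the loss is at most
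$$Ch+\sum_{j<k}hL\tau_{j+1}\frac{CL}{\tau_j}+\frac{CL}{\tau_k}\le CkL^2hT.\qquad\square$$

Part (a) is proved in sections 2.2–2.5.

**Corollary 1.** *Both losses of DBM lie between $ch$ and $ChL^3$. Suppose that $h\to0$ and that $\sigma$ is at least a fixed power of $h$.*

*(i) For fixed $k$, the infimum of $E(P_{t+1}-P_{\mathrm{DBM},t+1})^2$ over networks with $k$ units is $h^{k/(k+1)+o(1)}$.*

*(ii) For fixed $p\ge4$ and either loss, the least number of units that achieves loss at most $hL^p$ is $\Theta(L/\log L)$.*

*Proof.* DBM does at least as well as the network in (b) with $k=\lfloor L\rfloor$. The quantity in (i) is the network's squared error minus that of DBM. In (ii), $k=\lceil L/\log L\rceil$ suffices by (b). Conversely, if some $k\le L$ suffices, then (a) gives $e^{L/(k+1)}\le L^pM^{37}$, with $M=O(L)$. $\square$

### 2.2 The Filters of a Linear Network

For the rest of section 2, $t=0,1,\dots$ counts trials backward from the latest one. We write $X_t$ and $r_t$ for the outcome and the rate at lag $t$. A *filter* is a real sequence $f\in\ell^2$, with norm $\|f\|$ and generating function $\hat f(z)=\sum_tf(t)z^t$. The shift is $(Sf)(t)=f(t+1)$.

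Let $\Lambda$ be a multiset in the open unit disc that is closed under conjugation. Let $V_\Lambda$ consist of the filters for which $\hat f(z)\prod_{\lambda\in\Lambda}(1-\lambda z)$ is a polynomial of degree less than $|\Lambda|$. If $\Lambda$ is the spectrum of $W$, Cramer's rule shows that every coordinate of $t\mapsto W^tw$ lies in $V_\Lambda$. Define
$$B_\lambda(z)=\frac{z-\bar\lambda}{1-\lambda z},\qquad B_\Lambda=\prod_{\lambda\in\Lambda}B_\lambda,$$
and let $B_\Lambda$ act on filters by multiplying generating functions.

We use the following standard facts about these *model spaces* [17]. The operator $B_\Lambda$ is an isometry, and $V_\Lambda$ is the orthogonal complement of its range. Consequently $SV_\Lambda\subset V_\Lambda$, and there is an orthogonal decomposition
$$V_{\Lambda_1\cup\Lambda_2}=V_{\Lambda_1}\oplus B_{\Lambda_1}V_{\Lambda_2}.\tag{2}$$
The Takenaka–Malmquist functions
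$$E_i(z)=\frac{\sqrt{1-|\lambda_i|^2}}{1-\lambda_iz}\prod_{j<i}B_{\lambda_j}(z)\tag{3}$$
form an orthonormal basis of the complexification of $V_\Lambda$.

Each eigenvalue has a *decay time* $d(\lambda)=1/(1-|\lambda|)$ and a *response time* $\rho(\lambda)=1/|1-\lambda|\le d(\lambda)$. The two agree for $\lambda\in[0,1)$.

**Lemma 1.** *Let $|\Lambda|\le k$, $f\in V_\Lambda$ and $D\ge1$.*

*(i) If all decay times are at least $D$, then $f(t)^2\le(2k/D)\|S^tf\|^2$.*

*(ii) If all response times are at most $D$, then $|\sum_{t<a}f(t)|\le\sqrt{8kD}\,\|f\|$ for every $a$.*

*(iii) If all decay times are at most $D$, then $\|S^tf\|\le3^ke^{-t/(3D)}\|f\|$.*

*(iv) The Taylor coefficients of $B_\Lambda$ have $\ell^1$ norm at most $1+\pi k$.*

*Proof.* (i) We have $\sum_i|E_i(0)|^2\le2k/D$. Expand $S^tf$ in the basis (3) and apply Cauchy–Schwarz.

(ii) We have $\sum_i|E_i(1)|^2=\sum_i(1-|\lambda_i|^2)/|1-\lambda_i|^2\le2kD$. Hence $|\hat f(1)|\le\sqrt{2kD}\,\|f\|$. Apply this to $f$ and to $S^af$, and subtract.

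(iii) The function $\hat f/B_\Lambda$ is analytic on $|z|\ge1$, including at infinity. Its quadratic mean on the circle $|z|=R=1+1/(2D)$ is therefore at most $\|f\|$. On that circle, $|B_\lambda|\le(R-|\lambda|)/(1-|\lambda|R)\le3$. Thus $\sum_tf(t)^2R^{2t}\le9^k\|f\|^2$, and $\log R\ge1/(3D)$.

(iv) Hardy's inequality [18] states that $\sum_j|a_j|/(j+1)$ is at most $\pi$ times the mean of $|\sum_ja_jz^j|$ on the unit circle. Apply it to the derivative of $B_\Lambda$, whose modulus has mean $|\Lambda|$ there. $\square$

### 2.3 Slow Units Are Nearly Gaussian

Because the noise may be tiny, we must rule out information hidden in the fine digits of the state. We do so with a local limit theorem, proved by the classical method of tilting and Fourier inversion (compare [19]). Lattice effects are excluded because a slowly decaying filter, however large, must pass through a long stretch of small values on its way to zero.

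In sections 2.3–2.5, $o(1)$ refers to $M\to\infty$ and is uniform in everything else. Since $M\ge L$, we may take $M$ as large as we need. Put $\varepsilon=M^{-4}$.

**Lemma 2.** *Let $\Lambda'$ have at most $k$ points, all with decay time above $M^{15}$. Let the coordinates of $\phi(t)$ be an orthonormal basis of $V_{\Lambda'}$. There is a set $\mathcal C$ of at most $CM^2$ lags with the following property. Suppose that the $X_t$ are independent Bernoulli$(r_t)$ variables, and that*
$$\sum_t|\phi(t)|^2\,\mathbf 1\{r_{s+t}\notin[\varepsilon,1-\varepsilon]\}\le\tfrac12\quad\text{for all }s\in\mathcal C.\tag{4}$$
*Let $Y=\sum_t\phi(t)X_t+\sigma Z$, with $Z$ an independent standard Gaussian vector. Then $Y$ has covariance $K\succeq(\varepsilon/4)I$, and it is within $o(1)$ in total variation of the Gaussian with the same mean and covariance.*

*Proof.* **Choice of $\mathcal C$.** Put $R=M^5/\sigma$ and $G_s=R^{-2}I+\sum_{t\ge s}\phi(t)\phi(t)^\top$. Passing from $G_s$ to $G_{s+1}$ removes a matrix of rank one, so Lemma 1(i) gives $\det G_{s+1}\ge\frac34\det G_s$.

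Start $\mathcal C$ with $0$, and add a lag whenever the determinant first falls to at most half its value at the previously added lag. This gives at most $1+k\log_2(1+R^2)\le CM^2$ lags. For consecutive lags $s<s'$ of $\mathcal C$, we have $G_{s'}\preceq G_s$ and $\det G_{s'}\ge\frac38\det G_s$. Therefore $G_{s'}\succeq\frac38G_s$. The same holds for the last lag $s$ and $s'=\infty$.

If $f\in V_{\Lambda'}$ and $\|f\|\le R$, the quadratic form of $G_s$ at the coordinates of $f$ lies between $\|S^sf\|^2$ and $\|S^sf\|^2+1$. Taking the first $s\in\mathcal C$ with $\|S^sf\|\le M^5$, we obtain
$$M^5<\|f\|\le R\quad\Longrightarrow\quad M^5/2\le\|S^sf\|\le M^5\ \text{ for some }s\in\mathcal C.\tag{5}$$
Also $f(s+t)^2\le|\phi(t)|^2\|S^sf\|^2$ for every $f\in V_{\Lambda'}$. So (4) implies
$$\sum_{t\ge s}r_t(1-r_t)f(t)^2\ge\frac\varepsilon4\|S^sf\|^2\qquad(s\in\mathcal C).\tag{6}$$
In particular, $(\varepsilon/4)I\preceq K\preceq2I$.

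**Inversion.** Let $k'=|\Lambda'|$. Let $p$ and $\Phi$ be the density and the moment generating function of $K^{-1/2}(Y-EY)$. For $\omega\in\mathbb R^{k'}$ put $f_\omega(t)=\omega\cdot K^{-1/2}\phi(t)$. Then
$$|\omega|/\sqrt2\le\|f_\omega\|\le2M^2|\omega|,\qquad\sup_t|f_\omega(t)|\le3M^{-5}|\omega|,$$
where the last bound uses Lemma 1(i). Fourier inversion of the law tilted by $v$ gives, with $\zeta=v+i\omega$,
$$\frac{p(v)}{(2\pi)^{-k'/2}e^{-|v|^2/2}}=(2\pi)^{-k'/2}\int\Phi(\zeta)\,e^{-\zeta\cdot\zeta/2}\,e^{-|\omega|^2/2}\,d\omega.\tag{7}$$
The ball $|v|\le M$ has Gaussian mass $1-o(1)$. It suffices to show that (7) is $1+o(1)$ on this ball.

A centered Bernoulli$(r)$ variable has cumulant generating function $r(1-r)\{u^2/2+O(|u|^3)\}$ for small complex $u$. Hence, for $|v|,|\omega|\le M$,
$$\log\Phi(\zeta)=\zeta\cdot\zeta/2+O(M^{-5}|\zeta|^3)=\zeta\cdot\zeta/2+o(1).$$
So the region $|\omega|\le M$ contributes $1+o(1)$ to (7).

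For $|\omega|>M$, the integrand has modulus $(1+o(1))|\Phi(\zeta)|/\Phi(v)$. This ratio is the modulus of the characteristic function of the tilted law. The tilt changes each Bernoulli variance by a bounded factor, so the ratio is at most $e^{-c\Psi(\omega)}$, where
$$\Psi(\omega)=\sum_tr_t(1-r_t)\bigl(1-\cos f_\omega(t)\bigr)+\sigma^2\|f_\omega\|^2.$$
There are three ranges.

- If $\|f_\omega\|\le M^5$, then $\sup|f_\omega|\le1$ by Lemma 1(i), so $\Psi\ge c|\omega|^2$. This range contributes at most $C^ke^{-cM^2}$.
- If $M^5<\|f_\omega\|\le R$, take $s$ from (5). Lemma 1(i) gives $|f_\omega(t)|\le1$ for $t\ge s$, so (6) gives $\Psi\ge c\varepsilon M^{10}=cM^6$. This range has volume at most $(3R)^k\le e^{2M^2}$.
- If $\|f_\omega\|>R$, then $\Psi\ge M^{10}/2+\sigma^2|\omega|^2/4$. This range contributes at most $(C/\sigma)^ke^{-cM^{10}}$.

Since $k\le M$ and $\sigma\ge e^{-M}$, all three contributions are $o(1)$. $\square$

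### 2.4 Confusable Histories

We now turn the confusion between the size and the age of a change into a lower bound on the loss. Let $\Lambda$ be the spectrum of $W$.

**Lemma 3.** *Let $M^{17}\le A\le1/h$ and $0<\Delta\le M^{-18}$. Suppose that for each $\delta\in[1/8,1]$ there is an injective integer-valued map $a\mapsto a'$ on the integers in $[A,2A]$, measurable in $\delta$, such that $a\le a'\le(1+32\Delta)a$ and*
$$g=\Delta\mathbf 1_{[0,a)}-\delta\mathbf 1_{[a,a')}$$
*satisfies $|\langle g,f\rangle|\le M^{-3}\|f\|$ for all $f\in V_\Lambda$. Then both losses are at least $chA\Delta^2$.*

*Proof.* **Pairs of histories.** Put $n=\lfloor M^{17}\rfloor$ and $N=n+\lceil3A\rceil\le5/h$. Take $\gamma\in[3/8,3/4]$ and $\gamma_{\rm old}\in[1/8,1/4]$, and set $\delta=\gamma-\gamma_{\rm old}$. Compare two histories of rates:

- in $\mathcal H$, the rate is $\gamma+\Delta$ at lags below $n+a$;
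- in $\mathcal H'$, the rate is $\gamma$ at lags below $n+a'$.

Both have rate $\gamma_{\rm old}$ at the remaining lags below $N$, and they share the same rates at lags $t\ge N$. Their difference at lag $n+t$ is $g(t)$.

Draw the shared older rates from their conditional law given $\gamma_{\rm old}$. Each is either $\gamma_{\rm old}$ or a fresh draw from the prior, so it lies outside $[\varepsilon,1-\varepsilon]$ with probability at most $C\varepsilon$.

Let $\Lambda'$ consist of the eigenvalues with decay time above $M^{15}$, and $\Lambda''$ of the others. By Markov's inequality, (4) fails for the sequence $(r_{n+t})_t$ with probability at most $CM^2k\varepsilon=o(1)$. This event is the same for the two histories. Fix older rates for which (4) holds. We claim that the laws of the network state under $\mathcal H$ and $\mathcal H'$ are then within $o(1)$ in total variation.

**Removing the fast modes.** Let the coordinates of $\psi(t)$ be an orthonormal basis of $V_\Lambda$. The state is an affine function of
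$$U=\sum_t\psi(t)X_t+\sigma Z,$$
where the filtered noise $Z$ is a standard Gaussian vector.

Take a unit filter $f\in V_\Lambda$. By (2), $f''=B_{\Lambda'}^*f$ lies in $V_{\Lambda''}$ and has norm at most 1. The adjoint $B_{\Lambda'}^*$ commutes with $S$, so Lemma 1(iii) gives
$$\operatorname{dist}(S^nf,V_{\Lambda'})=\|B_{\Lambda'}^*S^nf\|=\|S^nf''\|\le e^{-M^2/4}.$$
Therefore $\psi(n+t)=\Gamma\phi(t)+\eta(t)$, where the matrix $\Gamma$ has operator norm at most 1 and $\sum_t|\eta(t)|^2\le ke^{-M^2/2}$.

Under either history, the root mean square distance of $\sum_t\eta(t)X_{n+t}$ from its mean under $\mathcal H$ is at most $(1+\|g\|)\sqrt k\,e^{-M^2/4}$. This is $o(\sigma)$, because $\|g\|^2\le3/h$. The independent noise $\sigma Z$ thus lets us replace this term by that mean, at a cost of $o(1)$ in total variation.

Next write $Z=\Gamma Z'+(I-\Gamma\Gamma^\top)^{1/2}Z''$ in distribution, with $Z',Z''$ independent standard Gaussians. Under both histories, the modified $U$ is the same randomized function of the two independent objects
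$$(X_t)_{t<n}\qquad\text{and}\qquad Y=\sum_t\phi(t)X_{n+t}+\sigma Z'.$$

**Comparing the laws.** The two laws of $(X_t)_{t<n}$ differ by at most $n\Delta=o(1)$. By Lemma 2, we may replace the two laws of $Y$ by Gaussians with covariances at least $(\varepsilon/4)I$. Their means differ by at most $M^{-3}=o(\sqrt\varepsilon)$, since $V_{\Lambda'}\subset V_\Lambda$.

For the covariances, note that $|\phi(t)|$ is the maximum of $f(t)$ over the unit ball of $V_{\Lambda'}$. By shift invariance it is nonincreasing in $t$, so $|\phi(t)|^2\le k/(t+1)$. The covariances therefore differ in trace norm by at most
$$\sum_t|g(t)|\,|\phi(t)|^2\le33k\Delta=o(\varepsilon).$$
The relative entropy between the two Gaussians is thus $o(1)$, which proves the claim.

**Averaging.** With probability $1-h$ the next trial brings no redraw. So for any readout, the squared errors under $\mathcal H$ and $\mathcal H'$ add up to at least $c\Delta^2$.

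Each position of a single redraw within the last $N$ trials has probability $h(1-h)^{N-2}\ge ch$. The prior density is bounded below at all the values used. The maps $(\gamma,a)\mapsto(\gamma+\Delta,a)$ and $(\gamma,a)\mapsto(\gamma,a')$ are injective and preserve the product of Lebesgue and counting measure. Summing over $a$, and integrating over $\gamma$, $\gamma_{\rm old}$ and the older rates, gives squared error at least $chA\Delta^2$.

For the choice loss, restrict $\gamma$ to $[\frac12-\frac23\Delta,\frac12-\frac13\Delta]$. The two histories then call for opposite guesses, so their losses add up to at least $c\Delta$. The length of this interval supplies the second factor of $\Delta$. $\square$

### 2.5 Proof of the Lower Bound

*Proof of Theorem 1(a).* If $T<M^{20}$, the claim follows from the general bound $ch$. Assume $T\ge M^{20}$.

**Finding a gap.** Give each real eigenvalue one *mark*, $d(\lambda)$. Give each nonreal conjugate pair two marks, $\max(1,\rho(\lambda))$ and $d(\lambda)$. This yields exactly $k$ marks $m_1\le\dots\le m_k$. Put $m_0=1$, and $m_j=\infty$ for $j>k$.

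Choose $i\in\{0,\dots,k\}$ to minimize $m_i/T^i$, and let $D=m_i$. Then
$$1\le D\le T^k,\qquad m_{i+1}\ge TD,\qquad m_{i+2}\ge T^2D.$$
So at most one mark lies in $(D,T^2D)$, and such a mark is at least $TD$. Set
$$A=TD/4,\qquad\Delta=M^{-18}D^{-1/2}.$$
Note that $M^{19}D\le A\le1/h$. We will verify the hypothesis of Lemma 3, which then gives loss at least $chTM^{-36}\ge M^{-37}hT$.

In both cases below, $\Lambda_2$ is a set of eigenvalues with decay times at least $T^2D$, and $\|g\|_1\le66\Delta A$. By Lemma 1(i) and (iv), every unit filter $f_2\in V_{\Lambda_2}$ then satisfies
$$|\langle g,B_{\Lambda\setminus\Lambda_2}f_2\rangle|\le\|g\|_1(1+\pi k)\sqrt{\frac{2k}{T^2D}}\le Ck^{3/2}\Delta\sqrt D\le M^{-4}.\tag{8}$$
By (2), it remains to prove the bound $M^{-4}$ for unit filters in $V_{\Lambda\setminus\Lambda_2}$.

**Case 1: no positive real eigenvalue has its mark in $(D,T^2D)$.** Then every eigenvalue has $\rho\le D$ or $d\ge T^2D$. For positive eigenvalues this is the case assumption. Other real eigenvalues have $\rho\le1$. A nonreal pair with $\rho>D$ has two marks above $D$, so the larger one is at least $T^2D$.

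Let $\Lambda_2$ consist of the eigenvalues with $\rho>D$, and take $a'=a$. For a unit filter $f\in V_{\Lambda\setminus\Lambda_2}$, Lemma 1(ii) gives $|\langle g,f\rangle|\le\Delta\sqrt{8kD}\le M^{-4}$.

**Case 2: a positive real eigenvalue $\lambda$ has its mark in $(D,T^2D)$.** Every decay time is a mark. Hence $\Lambda=\Lambda_1\cup\{\lambda\}\cup\Lambda_2$, where the decay times are at most $D$ in $\Lambda_1$ and at least $T^2D$ in $\Lambda_2$. Also $d(\lambda)\ge4A$.

We move the change point so that the mode $\lambda$ cannot see the difference. Let $a'\ge a$ be the largest integer with
$$\delta\sum_{a\le t<a'}\lambda^t\le\Delta\sum_{t<a}\lambda^t.\tag{9}$$
Since $\lambda^t\ge1/4$ for $t\le3A$, we have $a'-a\le32\Delta a$. Condition (9) can be written as $\delta(1-\lambda^{a'-a})\le\Delta(\lambda^{-a}-1)$. So $a'-a$ is nondecreasing in $a$, and the map is injective. By maximality, $|\sum_tg(t)\lambda^t|\le1$.

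Let $\kappa(t)=\sqrt{1-\lambda^2}\,\lambda^t$, a unit filter. Write a unit filter of $V_{\Lambda_1\cup\{\lambda\}}$ as $f=f_1+b\kappa$, with $f_1\in V_{\Lambda_1}$. Summation by parts and Lemma 1(ii) give
$$|\langle f_1,\kappa\rangle|\le\sqrt{2/d(\lambda)}\,\sqrt{8kD}\,\|f_1\|\le\|f_1\|/2.$$
Hence $\|f_1\|\le2$ and $|b|\le2$. Apply Lemma 1(ii) to $f_1$ on $[0,a)$, and Lemma 1(iii) on $[a,a')$. This gives
$$|\langle g,f\rangle|\le2\Delta\sqrt{8kD}+2h^{-1/2}\,3^ke^{-A/(3D)}+2\sqrt{2/d(\lambda)}\le M^{-4}.\tag{10}$$
Together with (8), this verifies the hypothesis of Lemma 3. $\square$

### 2.6 The Time Constants Are Forced

Geometric spacing is also necessary. We show this for networks whose eigenvalues lie in $[0,1)$, which include all banks and feedforward cascades of leaky integrators.

**Theorem 2.** *Fix $k$, and let $h\to0$ with $\sigma$ at least a fixed power of $h$. Consider networks with $k$ units, eigenvalues in $[0,1)$, and decay times $\tau_1\le\dots\le\tau_k$. If either loss is at most $h^{k/(k+1)-o(1)}$, then $\tau_j=h^{-j/(k+1)+o(1)}$ for every $j$.*

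*Proof.* Here $M=O(L)$, and implied constants may depend on $k$. Put $\tau_0=1$ and $\tau_{k+1}=\tau_{k+2}=\infty$. Pass to any subsequence along which all the limits $q_j=\lim(\log\tau_j/\log T-j)$ exist, allowing $+\infty$. We must show that $q_1=\dots=q_k=0$.

We claim that each $i\in\{0,\dots,k\}$ satisfies at least one of
$$q_{i+1}\le q_i,\qquad2q_{i+1}+q_{i+2}\le3q_i,\qquad q_i\ge k-i.\tag{11}$$
Suppose that all three fail. Put $D=\tau_i$, $\Delta=M^{-18}D^{-1/2}$ and $A=T^{1+\theta}D$. For a small fixed $\theta>0$, eventually
$$M^{19}D\le A\le\min(\tau_{i+1}/4,\,1/h),\qquad A^4\le D\,\tau_{i+1}^2\tau_{i+2}.$$
If the hypothesis of Lemma 3 holds, the loss is at least $chT^{1+\theta}M^{-36}$, a contradiction. For $i=k$ it holds with $a'=a$, by Lemma 1(ii).

For $i<k$, let $\Lambda_1$ consist of the first $i$ eigenvalues, let $\lambda$ be the next one, and let $\Lambda_2$ be the rest. Choose $a'$ by (9). The proof of (10) applies unchanged, so we need only a replacement for (8).

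Let $f_2\in V_{\Lambda_2}$ be a unit filter. The first two Taylor coefficients of each basis function (3) of this space differ by $O(\tau_{i+2}^{-3/2})$. By shift invariance, $f_2(t+1)-f_2(t)=O(\tau_{i+2}^{-3/2})$ for all $t$. Lemma 1(i) gives $f_2(t)=O(\tau_{i+2}^{-1/2})$. Thus, with $\chi=A/(\tau_{i+1}\sqrt{\tau_{i+2}})$,
$$f_2(t)=f_2(0)\lambda^t+O(\chi)\qquad(t\le3A).$$
The coefficients of $B_\lambda+1$ up to degree $3A$ have $\ell^1$ norm $O(A/\tau_{i+1})$. Using Lemma 1(iv), we obtain on $[0,3A]$
$$B_{\Lambda_1}B_\lambda f_2=-\frac{f_2(0)}{\sqrt{1-\lambda^2}}\,B_{\Lambda_1}\kappa+O(\chi).$$
The first term on the right lies in $V_{\Lambda_1\cup\{\lambda\}}$ and has norm $O(1)$. So by (10),
$$|\langle g,B_{\Lambda_1}B_\lambda f_2\rangle|=O(M^{-4}+\Delta A\chi)=O(M^{-4}+\Delta\sqrt D)=O(M^{-4}).$$
The hypothesis of Lemma 3 therefore holds, and (11) is proved.

Now let $i$ be the largest minimizer of $q_0,\dots,q_k$. The first two alternatives in (11) fail, so $0=q_0\ge q_i\ge k-i\ge0$. Hence every $q_j$ is nonnegative. If $q_j=0$ and $j<k$, then (11) forces $q_{j+1}=0$. Induction from $q_0=0$ completes the proof. $\square$

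## 3 Case Study: Two Modulated Delta Rules

Detecting a change of size $\delta$ takes about $\delta^{-2}$ consecutive observations, so it may seem that every size needs its own detector. MOD avoids this by balancing two costs.

Its fast estimate reaches length $\delta^{-2}$ about once in $\delta^{-3}$ trials. Waiting for this costs $1/\delta$ in total squared error, but changes this small have prior probability only about $\delta$. Conversely, a large change that interrupts a run of length about $\ell$ goes unnoticed for about $\sqrt\ell$ trials, but such runs occupy only a fraction $1/\sqrt\ell$ of the time. Up to logarithms, each scale thus contributes a bounded amount per change.

**Theorem 3.** *For $h\le h_0$ and $0\le\sigma\le1$, the predictions of MOD satisfy*
$$\limsup_{N\to\infty}\frac1N\sum_{t\le N}E(P_{t+1}-\gamma_{t+1})^2\le ChL^{5/2}.$$

*Proof.* Call the stretches between resets of $n$ *epochs*, those between resets of $\ell$ *blocks*, and those between redraws *regimes*. An epoch has at most $2/h$ trials. The estimates $\mu$ and $\nu$ are the averages of the inputs so far in the current epoch and block. Let $\bar\mu$ and $\bar\nu$ be the corresponding averages of the true rates.

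**Sampling error.** Call a trial *bad* if, for some $j\le2/h$, the average of $y-\gamma$ over the last $j$ trials exceeds $\beta/(4\sqrt j)$ in absolute value. By the sub-Gaussian bound, this has probability at most $(4/h)e^{-\beta^2/40}\le h^4$. Epochs containing a bad trial therefore contribute at most $2h^3$ to the average error. Call the other epochs *clean*. In a clean epoch,
$$|\mu-\bar\mu|\le\frac\beta{4\sqrt n},\qquad|(\nu-\mu)-(\bar\nu-\bar\mu)|\le\frac\beta{2\sqrt\ell}.\tag{12}$$
So a clean epoch can end in an alarm only if it contains a redraw. The expected number of clean epochs per trial is thus at most $2h$ in the long run. Each contributes at most $C\beta^2L$ to the sum of $(\mu-\bar\mu)^2$. Redraws on the predicted trial add at most $h$ per trial.

It remains to show that a regime contributes at most $C\beta^3L$ in expectation to the sum of $(\gamma_t-\bar\mu)^2$ over clean epochs.

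**Bias after a redraw.** Let $n_0$, $\ell_0$ and $\bar\mu_0$ be the values just before a regime with rate $\gamma$ begins. Epochs that start during the regime have no bias while it lasts, so assume $n_0\ge1$. Step 3 ensures that $\ell_0\le n_0/2$ and $P(\ell_0=j)\le(j+1)^{-3/2}$. Hence $E\sqrt{\ell_0}\le CL$.

Put $\delta=\gamma-\bar\mu_0$. Given the past, $\delta$ has a bounded density on $[-1,1]$. On trial $j$ of the regime, if the epoch is still running,
$$\gamma-\bar\mu=\delta\,\frac{n_0}{n_0+j}.$$
Let $H$ be the number of trials $j\le n_0$ that belong to both this regime and this epoch. Trials with $j>n_0$ contribute only if $H=n_0$, and then add at most $\delta^2n_0$. The total squared bias is therefore at most $2\delta^2H$. We now bound $H$ when the epoch is clean.

**The interrupted block.** Suppose $\ell_0>0$. While this block continues, the quantity $\ell(\bar\nu-\bar\mu)$ moves from its value before the redraw by exactly
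$$j\delta\,\frac{n_0-\ell_0}{n_0+j}.$$
For $j\le n_0$ this is at least $j|\delta|/4$ in absolute value. On a trial without an alarm, including the one just before the redraw, (12) gives $\ell|\bar\nu-\bar\mu|\le\frac32\beta\sqrt\ell$. So the block can survive trial $j\le n_0$ only if $j|\delta|\le12\beta\sqrt{\ell_0+j}$. It therefore contributes at most $C(\beta\sqrt{\ell_0}/|\delta|+\beta^2/\delta^2)$ to $H$.

**Later blocks.** In these blocks $\bar\nu=\gamma$, so $|\bar\nu-\bar\mu|\ge|\delta|/2$ on the trials counted by $H$. By (12), an alarm occurs at the latest when such a block reaches length $\ell^*=\lceil16\beta^2/\delta^2\rceil$.

After $2\ell^*$ further trials of the epoch, the condition $2\ell>n$ cannot stop a block short of this length. The block then in progress ends or reaches length $\ell^*$ within $\ell^*$ more trials. From then until the epoch ends, block lengths are determined by independent coin flips. They have mean $\sum_jj^{-3/2}<3$, and each reaches $\ell^*$ with probability $(\ell^*)^{-3/2}$. By Wald's identity, the expected wait is at most $3(\ell^*)^{3/2}$. Later blocks thus contribute at most $C\beta^3/|\delta|^3$ to $E[H\mathbf 1_{\rm clean}\mid\text{past},\gamma]$.

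Finally, $H\le2/h$ always. The expected squared bias of the regime is therefore at most
$$C\beta\,E\sqrt{\ell_0}+C\int_0^1\min\Bigl(\frac{\beta^3}\delta,\frac{\delta^2}h\Bigr)d\delta\le C\beta^3L.$$
Regimes begin at rate $h$, and $\beta^3L=O(L^{5/2})$. $\square$

## 4 Discussion

For rare changes, and noise at least a fixed power of $h$, the results give the following squared errors up to logarithmic factors.

| Learner | State variables | Squared error |
|---|---|---|
| Best single leaky integrator, any readout | 1 | $h^{1/2}$ |
| Best linear network, any readout | $k$ | $h^{k/(k+1)}$ |
| Two modulated delta rules | 4 | $h$ |
| DBM | unbounded | $h$ |

This delimits the proposal of [1] that information-poor observations make modulation unnecessary. Binary data alone do not have this effect. As changes become rare, the loss of any linear network of fixed size exceeds the Bayesian loss by a power of $1/h$, even when it is measured by choice accuracy. The conclusion is compatible with the simulations in [1]. The losses of DBM and of the best network both tend to zero, so their accuracy curves approach each other while the ratio of the losses diverges.

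The results also distinguish the two accounts of neural learning. A bank of $k$ leaky integrators that attains the optimal exponent must place its time constants evenly on a logarithmic scale, with the $j$th growing as the power $j/(k+1)$ of the mean time between changes. A circuit that modulates its learning rates needs only a fixed number of variables. For sequence models, Theorems 1 and 3 give a statistical separation between one time-invariant linear recurrent layer and a small gated recurrence. This supports the empirical findings on gating in [9], and it is in the spirit of the case for input-dependent dynamics made in [20].

The theorems are asymptotic. We have not optimized the logarithmic factors, and the lower bound says nothing useful at the values $\alpha\approx0.7$–$0.8$ reported for human subjects in [1]. It also does not cover learners with nonlinear memory, such as recursively updated mixture weights [8] or several recurrent layers with nonlinearities between them. The exponent for more than two outcomes remains open. There, a change affects several coordinates at once, so units tracking one coordinate may reveal the age of the change to the others.

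## References

[1] C. K. Ryali, G. Reddy and A. J. Yu. Demystifying excessively volatile human learning: A Bayesian persistent prior and a neural approximation. *NeurIPS*, 2018.

[2] A. J. Yu and J. D. Cohen. Sequential effects: Superstition or rational behavior? *NIPS*, 2008.

[3] T. E. J. Behrens, M. W. Woolrich, M. E. Walton and M. F. S. Rushworth. Learning the value of information in an uncertain world. *Nature Neuroscience*, 2007.

[4] M. R. Nassar, R. C. Wilson, B. Heasly and J. I. Gold. An approximately Bayesian delta-rule model explains the dynamics of belief updating in a changing environment. *Journal of Neuroscience*, 2010.

[5] V. Liakoni, A. Modirshanechi, W. Gerstner and J. Brea. Learning in volatile environments with the Bayes factor surprise. *Neural Computation*, 2021.

[6] A. Bernacchia, H. Seo, D. Lee and X.-J. Wang. A reservoir of time constants for memory traces in cortical neurons. *Nature Neuroscience*, 2011.

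[7] K. H. Shankar and M. W. Howard. Optimally fuzzy temporal memory. *Journal of Machine Learning Research*, 2013.

[8] R. C. Wilson, M. R. Nassar and J. I. Gold. A mixture of delta-rules approximation to Bayesian inference in change-point problems. *PLoS Computational Biology*, 2013.

[9] C. Foucault and F. Meyniel. Gated recurrence enables simple and accurate sequence prediction in stochastic, changing, and structured environments. *eLife*, 2021.

[10] S. Boyd and L. O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Transactions on Circuits and Systems*, 1985.

[11] S. Ganguli, D. Huh and H. Sompolinsky. Memory traces in dynamical systems. *PNAS*, 2008.

[12] Z. Li, J. Han, W. E and Q. Li. On the curse of memory in recurrent neural networks: Approximation and optimization analysis. *ICLR*, 2021.

[13] A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics*, 1997.

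[14] E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. *ICML*, 2009.

[15] H. L. Hammer and A. Yazidi. Parameter estimation in abruptly changing dynamic environments. arXiv:1901.04678, 2019.

[16] P. Auer, P. Gajane and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.

[17] S. R. Garcia, J. Mashreghi and W. T. Ross. *Introduction to Model Spaces and their Operators*. Cambridge University Press, 2016.

[18] P. L. Duren. *Theory of $H^p$ Spaces*. Academic Press, 1970.

[19] A. Barvinok and J. A. Hartigan. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Advances in Applied Mathematics*, 2010.

[20] A. Gu and T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.
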